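# The Rates of Direct Classification with Indirect Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Features are to be classified by whether an unknown vector of rates lies in a given set, using one noisy measurement per feature and no model for the rates. We find the exponent of the minimax error for every semialgebraic set. With $N$ samples the error is $\exp(-\Theta((\log N)^{n/(n+1)}))$ for an integer $n$ determined by the set, or else $\exp(-(\log N)^{1-o(1)})$. Every $n\ge1$ occurs, and two simultaneous thresholds already give $n=1$. The error is polynomially small exactly when a single polynomial inequality describes the set. Weighted classification attains all of these rates.

## 1 Introduction

We study how much data is needed to classify by a property that is never estimated. Each feature vector $\phi$ has an unknown property $p(\phi)$ in the cube $I=[0,1]^m$. A known *positive set* $A\subset I$ defines the desired classifier,

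$$C^*(\phi)=\sigma(p(\phi)),\qquad \sigma=+1\text{ on }A,\quad \sigma=-1\text{ elsewhere.}\tag{1}$$

The data $X$ consists of $N$ i.i.d. pairs $(\phi_i,\mu_i)$. The measurement $\mu_i$ is either a vector of independent Poisson counts with mean $p(\phi_i)$, or $p(\phi_i)$ plus standard Gaussian noise. Our results hold for both. A learned classifier $C_X$ is scored by its error,

$$P\{C_X(\phi)\ne C^*(\phi)\}.\tag{2}$$

Following Brown [5], we assume that $C^*$ belongs to a simple family, while $p$ may be arbitrarily complicated.

In Brown's application, $\phi$ is the state of a data network, $\mu$ counts lost packets, and $A$ is a loss guarantee. For a threshold on one rate, he turned each measurement into a weight and a label so that ordinary supervised learning is consistent. He noted that other sets are Boolean combinations of thresholds. However, combining classifiers requires each threshold to have a simple classifier of its own, and this does not follow from the simplicity of $C^*$.

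Earlier work bears on the problem in three ways. The first is statistical. Scott and Davenport [17] analyze weighted classification for one threshold. Casalaina-Martin et al. [8] connect losses based on several observations with polynomial boundaries. Wang et al. [20] prove learnability from indirect signals under a separation condition.

The second concerns representing an intersection by the sign of one polynomial. For two majority functions the required degree is unbounded [13], at most logarithmic [3], and in fact logarithmic [18]. A related quasi-polynomial lower bound is in [7]. Our slowest rate is the statistical counterpart of these results.

The third, real algebraic geometry, gives criteria for an exact representation [1, 2]. These criteria do not measure the cost when they fail.

This paper attaches an integer index to each semialgebraic set and proves that it determines the minimax rate. To our knowledge the index, the resulting sequence of exponents $1/2,2/3,3/4,\dots$, and the absence of any others below $1$ are new.

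## 2 Weights at a Single Feature

Throughout, $A$ is *semialgebraic*: membership is determined by the signs of finitely many nonzero polynomials $f_i$. We scale them so that $|f_i|\le1$ on $I$, and write $f_*$ for their product. Both $A$ and its complement have positive volume. We call $A$ *principal* if $\sigma$ is almost everywhere the sign of one polynomial. Constants may depend on $A$, and $\asymp$ denotes equality up to constant factors.

Fix a feature with property $p$. A function $g$ of the measurement gives weights and labels,

$$w_i=|g(\mu_i)|,\qquad o_i=\operatorname{sign}g(\mu_i).\tag{3}$$

The vote $\operatorname{sign}\sum w_io_i$ is consistent if $\sigma(p)E_pg>0$. Let $I_\gamma$ be the set of points at sup-norm distance more than $\gamma$ from the boundary of $A$ in $I$. The best *advantage* at resolution $\gamma$ is

$$\Delta(\gamma)=\sup_{|g|\le1}\ \inf_{p\in I_\gamma}\sigma(p)E_pg.\tag{4}$$

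The advantage depends on the infinitesimal geometry of the boundary, which we describe with ordered fields [4]. A *marked field* is a field $k\supset\mathbb R$ with $m$ chosen elements, again written $p$. We consider only orderings in which $0\le p_i\le1$. The main example is the field $\mathbb K=\mathbb R(p)$ of rational functions. An ordering $x$ of $\mathbb K$ gives each $f_i$ a sign, and so has a class $\sigma(x)$.

A subring $O\supset\mathbb R$ of $k$ that is convex for an ordering $x$ is a valuation ring. Its residue field inherits the marking and an ordering $\bar x$. Let $k_O$ consist of the elements of the residue field that are algebraic over the subfield generated by $\mathbb R$ and $p$. Define relations between orderings of $k$:

- $x\sim_0y$ if $x=y$.
- $x\sim_1y$ if some $O$ is convex for both and $\bar x=\bar y$.
- $x\sim_{j+2}y$ if some $O$ is convex for both and $\bar x\sim_j\bar y$ on $k_O$.

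We call $O$ a *witness*. By induction, these relations are reflexive and symmetric. They persist on passing to a subfield that contains $p$, or on dropping marked elements.

A *twist* of $O\subset\mathbb K$ is a homomorphism $\chi:\mathbb K^*\to\{\pm1\}$ that equals $1$ on the units of $O$ and on every $p_i$ and $1-p_i$. If $O$ is convex for $x$, multiplying all signs by $\chi$ gives another ordering $x^\chi$ with the same residue ordering (the Baer–Krull theorem).

An *obstruction of level* $n\ge1$ is a pair $x\sim_ny$ on $\mathbb K$, a witness $O$, and a twist $\chi$ of $O$, such that

$$\sigma(x)\sigma(x^\chi)\ne\sigma(y)\sigma(y^\chi).\tag{5}$$

The *index* $n(A)$ is the least level of an obstruction, or $\infty$ if there is none.

Informally, an ordering is a point with infinitesimal coordinates, and a twist reflects it across a wall. In (5) the wall bounds $A$ at one of $x,y$ but not at the other. The lower the level, the harder it is to tell these two places apart. The four orderings form a *fan* in the sense of [2]; the level is our addition. Principal sets have infinite index.

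**Theorem 1** *Let $n=n(A)$ and $\lambda=\log(1/\gamma)\to\infty$.*

*(a) If $n<\infty$, then $\log(1/\Delta(\gamma))\asymp\lambda^{1+1/n}$.*

*(b) If $n=\infty$, then $\log(1/\Delta(\gamma))=\lambda^{1+o(1)}$.*

*(c) If $A$ is principal, then $\log(1/\Delta(\gamma))\asymp\lambda$. Otherwise it is at least $c\lambda\sqrt{\log\lambda}$.*

The next section turns this into a statement about all learners.

## 3 Classification across the Feature Space

Two conditions are needed. First, the learner knows a family $\mathcal H$ of VC dimension at most $d$ that contains $C^*$, with the usual measurability assumptions. Second, the property must not concentrate at the boundary of $A$. We assume that $p(\phi)$ has a density bounded by $M$. Here $d\ge1$ is fixed, and $M$ is any constant that is large enough for $A$.

Let $R_N$ be the expected error (2) of the best learner on the worst such problem, for the worst family $\mathcal H$. The *direct* learner uses (3) and minimizes Brown's objective,

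$$\sum_{i=1}^N w_i\,|C(\phi_i)-o_i|,\qquad C\in\mathcal H.\tag{6}$$

**Theorem 2** *Let $A$ be semialgebraic, with index $n$.*

*(a) If $n<\infty$, then $\log(1/R_N)\asymp(\log N)^{n/(n+1)}$.*

*(b) If $n=\infty$, then $\log(1/R_N)=(\log N)^{1-o(1)}$.*

*(c) If $A$ is principal, then $\log(1/R_N)\asymp\log N$. Otherwise $\log(1/R_N)=O(\log N/\sqrt{\log\log N})$.*

*The direct learner attains these rates, with $g$ depending only on $A$, $N$ and the noise model. The lower bounds on $R_N$ hold for every learner, even when $\mathcal H$ consists of two thresholds on one feature coordinate.*

Theorems 1 and 2 are proved in the appendices.

## 4 Application

Suppose a network carries two kinds of traffic, with expected losses $p_1,p_2$ per observation window. A guarantee on $p_1+p_2$, or on any one polynomial in the rates, is principal. Error $\epsilon$ then needs polynomially many samples in $1/\epsilon$.

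Now impose two guarantees, $A=\{p_1<\tau_1,\ p_2<\tau_2\}$, with $0<\tau_i<1$. Let $O$ record the order of vanishing along $p_1=\tau_1$ and then along $p_2=\tau_2$. It is convex for four orderings, one in each quadrant, and exactly one of them is in $A$. So the index is $1$, and the sample size is

$$(1/\epsilon)^{\Theta(\log(1/\epsilon))}.$$

This holds even if the admissible states are known to be cut off by one of two thresholds.

Two polynomial guarantees can produce every other finite index. Put $z_i=p_i-\frac12$, $a_0=b_0=\frac12$, $a_1=z_1$, $b_1=-z_1$, and

$$a_n=a_{n-2}z_{n-1}^2-z_n^2,\qquad b_n=b_{n-2}z_n^2-z_{n-1}^2,\qquad h_n=-a_nb_n-z_{n+1}^2,$$

where the first two formulas apply for $n\ge2$.

**Theorem 3** *For every $n\ge1$, the set $\{a_n>0,\ h_n>0\}\subset[0,1]^{n+1}$ has index $n$.*

*Proof.* We claim that, in any marked field, if $a_n>0$ in $x$ and $b_n>0$ in $y$, then $x\not\sim_jy$ for $j<n$. This is clear for $n\le1$. Otherwise let $r=z_n^2/z_{n-1}^2$. Then

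$$0<r<a_{n-2}\le\tfrac12\ \text{ in }x,\qquad 0<1/r<b_{n-2}\le\tfrac12\ \text{ in }y.$$

So $x\ne y$, and $r$ is a unit of any ring convex for both. The residue orderings differ, and they make $a_{n-2}$ and $b_{n-2}$ respectively positive. The claim follows by induction.

Any two of the four orderings in an obstruction of level $j$ are related by $\sim_j$. One of them has $a_n>0$, since otherwise $\sigma=-1$ on all four. One has $b_n>0$, since otherwise $\sigma=\operatorname{sign}h_n$ on all four. Hence $j\ge n$.

Conversely, for $n=1$ the set is a quadrant. Also, the two infinitesimal orderings of $\mathbb R(z_1)$ are related by $\sim_1$ and make $a_1$ and $b_1$ respectively positive.

For $n\ge2$, put $s=z_n/z_{n-1}$ and $s'=z_{n+1}/z_{n-1}^2$. In these coordinates, let $O$ record the order of vanishing along $z_{n-1}=0$ and then along

$$s'^2=(a_{n-2}-s^2)(1-b_{n-2}s^2).$$

This curve is absolutely irreducible, so $\mathbb K_O=\mathbb R(z_1,\dots,z_{n-2})$. By induction, this field has orderings related by $\sim_{n-2}$ that make $a_{n-2}$ and $b_{n-2}$ respectively positive. Extend the first to the curve with $s$ infinitesimal, and the second with $s$ infinite. Their lifts satisfy $x\sim_ny$, with $a_n>0$ in $x$ and $b_n>0>a_n$ in $y$, which continues the induction. The twist that reverses $h_n$ and fixes $z_{n-1}$ gives (5). ∎

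## 5 Conclusion

Direct classification is uniformly consistent for every semialgebraic positive set, and no other method has a better exponent. It needs only polynomially many samples exactly for principal sets. We have not determined the $o(1)$ term for nonprincipal sets of infinite index. The computational cost of minimizing (6) is a separate question.

## A Appendix: Reduction to Polynomials

Let $S$ be a large integer and $\ell=S^n$. Constants are independent of $S$. The *norm* of a polynomial is the sum of the absolute values of its coefficients. Appendices B and C prove the following.

**Proposition 4** *Let $n\le n(A)$ be a positive integer. There is a fixed polynomial $b\ne0$, with $|b|\le1$ on $I$, and for each large $S$ a polynomial $P$ of degree $O(\ell)$ and norm $e^{O(\ell S)}$, such that $\sigma P\ge|b|^{O(S)}$ almost everywhere on $\{p\in I:|f_*|\ge e^{-\ell}\}$.*

**Proposition 5** *Let $C$ be a large constant and $L\ge\ell$. Suppose $G$ has degree $D\le L$ and norm at most $e^L$, and $\sigma G\ge1$ on $\{p\in I:|f_*|\ge e^{-C\ell}\}$.*

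*(a) If there is an obstruction of level $n$, then $L\ge c\ell S$.*

*(b) If $A$ is not principal and $\ell=S$, then $L(D+L/\ell)\ge c\ell^2$.*

We use the Remez inequality [6]: if $F$ has degree $D$ and $E$ is a measurable subset of a cube $Q\subset\mathbb R^m$, then

$$\sup_Q|F|\le(4m\operatorname{vol}Q/\operatorname{vol}E)^D\sup_E|F|.$$

**Walls.** The squarefree part of $f_*$ vanishes together with its gradient only on a set of codimension at least two. Removing this set leaves the interior of $I$ connected. Each remaining zero lies on one irreducible factor. Call the zero *odd* if $\sigma$ changes across it, and *even* otherwise. Odd zeros exist, because $\sigma$ is not almost everywhere constant.

Suppose no factor has both kinds of zero, and let $F$ be the product of those with odd zeros. Then $\sigma\operatorname{sign}F$ extends to a locally constant function on a connected set, so $A$ is principal. Thus *a nonprincipal set has an irreducible factor with both odd and even zeros*.

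**From polynomials to learners.** Take $P$ from Proposition 4, and put

$$G=e^{(C+\kappa)\ell S}Pf_*^{2\kappa S}.$$

For a large constant $C$, we have $\sigma G\ge1$ almost everywhere on $\{|f_*b|\ge e^{-\ell/2}\}$. For a large integer $\kappa$, we also have $|G|\le e^{-\ell}$ where $|f_*|<e^{-\ell}$. By the Remez inequality, with $\epsilon=e^{-c\ell}$,

$$\sigma G\ge1\text{ off a set of volume }\epsilon,\qquad \sigma G\ge-\epsilon\text{ almost everywhere.}\tag{7}$$

The power $p_i^a$ has an unbiased estimator with second moment at most $4^aa!$. It is a falling factorial for Poisson data and a Hermite polynomial for Gaussian data. Hence $G(p)=E_pg$ with $E_pg^2\le B^2$, where

$$\log B=O(\ell S+\ell\log\ell)=O(\ell S).$$

If $\sigma=\operatorname{sign}F$ almost everywhere, then $G=e^\ell F$ gives (7) with $\log B=O(\ell)$.

Minimizing (6) maximizes $\sum g(\mu_i)C(\phi_i)$. The expected uniform deviation of the corresponding averages from their means is $O(B\sqrt{d/N})$ [19, Theorems 2.6.7 and 2.14.1]. By (7), a classifier $C$ with error $\delta$ has

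$$E[g\,(C^*-C)]\ge2(\delta-M\epsilon-\epsilon).$$

The expected error is therefore at most $(M+1)\epsilon+O(B\sqrt{d/N})$. Taking $S$ as large as $B\le N^{1/4}$ allows gives the upper bounds on $R_N$. For infinite index, apply this with every $n$.

To bound $\Delta$ below, take $\epsilon\le\gamma^m/4$ and replace $G(p)$ by $\int_IG((1-\gamma)p+\gamma u)\,du$. The degree and norm do not increase, and now $\sigma G\ge\frac12$ throughout $I_\gamma$. Clipping the estimator at $\pm4B^2$ changes its mean by at most $\frac14$. So $\Delta(\gamma)\ge1/(16B^2)$.

**From weights to polynomials.** If $|g|\le1$, then in both models $E_pg$ is entire in $p$, with modulus $e^{O(R^2)}$ on the polydisc of radius $R\ge1$. By Cauchy's estimates, its Taylor series has bounded norm. With $R=\sqrt D$, they bound the norm of the tail beyond degree $D$ by $e^{O(D)}D^{-D/2}$.

Thus advantage $e^{-L}$ yields a polynomial of degree $O(L/\log L)$ and norm $e^{O(L)}$ with $\sigma G\ge1$ on $I_\gamma$. Since $f_*$ is Lipschitz, $I_\gamma$ contains $\{|f_*|\ge C\gamma\}$, so Proposition 5 applies. Moreover, two points on opposite sides of an odd zero show that always $\Delta(\gamma)=O(\gamma)$. This proves Theorem 1.

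**From learners to weights.** We use Le Cam's mixture method [12]. Consider the $L^1$ convex hulls of the measurement laws of the two classes in $I_\gamma$. If their distance is $\delta$, the Hahn–Banach theorem gives a function bounded by $1$ that separates them by $\delta$. Centering and halving it gives advantage $\delta/4$. Hence there are finitely supported priors $\nu_\pm$ on the two classes whose mixtures have total variation distance at most $3\Delta(\gamma)$.

Let $\phi=(t,u)$ be uniform on $[0,1]\times I$. For $t<\frac12$, let $p$ map $u$ affinely onto a fixed cube inside $A$. For $t>\frac12+\gamma^m$, use a fixed cube outside $A$. Cut the remaining strip into many equal slices in $t$. On each slice, independently draw $q$ and put $p=(1-\gamma)q+\gamma u$. Use $\nu_+$ on all slices in one scenario, and $\nu_-$ in the other.

In every realization, $C^*$ is one of two thresholds on $t$, and the density of $p(\phi)$ is bounded by a constant. A measurement at $q$ can be converted into one at $(1-\gamma)q+\gamma u$, by thinning or scaling it and adding independent noise. As the slices shrink, the probability that two samples share a slice vanishes. So the total variation distance between the two data sets is at most $3N\Delta(\gamma)+o(1)$.

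The errors of any classifier in the two scenarios sum to at least $\gamma^m$. Therefore

$$R_N\ge\tfrac12\gamma^m(1-3N\Delta(\gamma)).$$

Choosing $\gamma$ with $\Delta(\gamma)\le1/(6N)$ by Theorem 1 completes the proof of Theorem 2. ∎

## B Appendix: Constructing the Polynomial

We use a variant of Newman's rational function [14]. For $K\ge1$, let

$$\Sigma_{J,K}(t)=\sum_{s=-J}^J\frac{te^{sK}}{t^2+e^{2sK}}.$$

This function is odd and bounded by $4$, and the product of its denominators is at least $1$. It is at least $e^{-K}/2$ when $t>0$ and $|\log t|\le JK$.

For $n=1$ we follow [3]. Where $|f_*|\ge e^{-\ell}$, the vector $(\Sigma_{\ell,1}(f_i))_i$ lies in one of finitely many fixed disjoint compact boxes, and the box determines $\sigma$. By Weierstrass's theorem, a fixed polynomial in this vector has sign $\sigma$ and modulus at least $1$. Clearing denominators proves Proposition 4.

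From now on $n\ge2$. All functions are sequences indexed by $S$, except those called *fixed*. Elements of $\mathbb K$ are fixed. A rational function $P/Q$ is *cheap* if $P,Q$ have degree $O(\ell)$ and norm $e^{O(\ell S)}$, and $Q\ge|b|^{O(S)}$ on $I$ for a fixed polynomial $b\ne0$ with $|b|\le1$. Sums and products of cheap functions are cheap.

Let $\Omega$ be the compact space of ultrafilters on pairs $(S,p)\in\mathbb N\times I$ that contain every set $\{S\ge S_0,\ f(p)\ne0\}$, where $f$ is a fixed nonzero polynomial. A statement about $(S,p)$ holds *at* $x\in\Omega$ if it holds on a member of $x$. Each statement defines a closed and open subset of $\Omega$. Each $x$ orders $\mathbb K$, with convex subrings

$$O_j(x)=\{f\in\mathbb K:\ |f|\le e^{O(S^j)}\text{ at }x\}.$$

The ring $O_0(x)$ has residue field $\mathbb R$.

We first separate two points $x,y\in\Omega$. A quantity is *$i$-negligible* if its modulus is at most $e^{-CS^i}$ for every constant $C$. An *$i$-frame* is a ring $\mathbb R[p]\subset\mathcal B\subset\mathbb K$ with a maximal ideal $\mathfrak m$ such that:

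- $k=\mathcal B/\mathfrak m$ is algebraic over the subfield generated by $\mathbb R$ and $p$.
- At both $x$ and $y$, members of $\mathfrak m$ are $i$-negligible, and all other members of $\mathcal B$ satisfy $|\log|f||=O(S^i)$.

Then $x$ and $y$ induce orderings of $k$.

**Lemma 6** *Let $i\ge1$, and suppose that the two orderings of an $i$-frame are not related by $\sim_{i-1}$. Then there is a function $W=Q^{-1}\sum_\alpha P_\alpha h_\alpha$ with*

$$|W|\le e^{-S^i}\text{ at }x,\qquad |W|\ge e^{S^i}\text{ at }y.\tag{8}$$

*Here the $h_\alpha$ form a fixed finite subset of $\mathcal B$. The polynomials $P_\alpha,Q$ have degree $O(S^{i+1})$ and norm $e^{O(S^{i+2})}$. At both points, $|Q|\ge1$ and $|P_\alpha/Q|\le e^{O(S^i)}$.*

*Proof.* We use induction on $i$. We first construct polynomials $U,V$ of norm $e^{O(S^{i+2})}$, of degree $O(S^{i+1})$ in $p$, and of degree $O(S^2)$ in some fixed $h_\alpha\in\mathcal B$. They will have two properties.

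(i) $|U/V|\le e^{-3S^i}$ at $x$ and $|U/V|\ge e^{3S^i}$ at $y$, even after an $i$-negligible change in the $h_\alpha$.

(ii) $\max(|U|,|V|)\ge1$ at both points, whatever complex numbers replace the $h_\alpha$.

If $i=1$, some $h\notin\mathfrak m$ is positive at $x$ and negative at $y$. For a large integer $C$, take

$$U=\prod_{|s|\le CS}(h-e^s)^{CS},\qquad V=\prod_{|s|\le CS}(h+e^s)^{CS}.$$

If $i\ge2$, compare $\mathcal B\cap O_{i-2}(x)$ with $\mathcal B\cap O_{i-2}(y)$. Suppose some $h$ lies in just one of them. Then $e^{-CS^{i-2}}h$, or else $e^{CS^{i-2}}$ times an inverse of $h$ modulo $\mathfrak m$, satisfies (8) with $i-2$ in place of $i$.

Suppose instead that the two rings agree. Their image $O\subset k$ is convex for both orderings. For $i=2$ its residue field is $\mathbb R$, which gives the excluded relation $\sim_1$. For $i\ge3$, the preimage of $k_O$ is an $(i-2)$-frame whose orderings are not related by $\sim_{i-3}$, so induction applies.

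In either case we obtain a function $W'=P'/Q'$ satisfying (8) at level $i-2$, with $Q'=1$ in the first case. Take $U=P'^{4S^2}$ and $V=Q'^{4S^2}$.

It remains to reduce the degree in the $h_\alpha$. Their residues generate a finite extension. Choose a primitive element, represented by $\theta\in\mathcal B$ and scaled so that its minimal polynomial lifts to a monic $\Pi(T)\in\mathbb R[p][T]$, of degree $r$. Write $h_\alpha\equiv F_\alpha(p,\theta)/b(p)$ modulo $\mathfrak m$. Neither $b$ nor the discriminant of $\Pi$ lies in $\mathfrak m$.

At each of $x,y$, the roots of $\Pi$ are therefore bounded and $e^{-O(S^i)}$ apart. One root, $\theta_1$, differs negligibly from $\theta$.

Substitute $F_\alpha(p,T)/b$ for $h_\alpha$ in $U,V$, and multiply both by $(e^{CS^i}b)^{CS^2}$. This gives polynomials in $p,T$ of degree $O(S^{i+1})$ and norm $e^{O(S^{i+2})}$. They satisfy (i) at $T=\theta_1$ and (ii) for all $T$.

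Choose $\kappa\in\{1,\dots,2r+1\}$ at distance at least $\frac12$ from the values of $U/V$ at all roots, at both points. Then $|U-\kappa V|\ge c\max(|U|,|V|)$ at these roots. Let $H(T)$, of degree less than $r$, interpolate the bounded values $U/(U-\kappa V)$ there.

By Cramer's rule in $\mathbb R[p][T]/(\Pi)$, the coefficients of $H$ are ratios of polynomials of the required degree and norm. Their common denominator is the product of $U-\kappa V$ over the roots. Its modulus is bounded below at both points, and we rescale it to be at least $1$.

Lagrange's formula bounds the coefficients by $e^{O(S^i)}$, so $H(\theta)-H(\theta_1)$ is negligible. Finally, $H(\theta_1)$ is $O(e^{-3S^i})$ at $x$ and $1+o(1)$ at $y$. Take $W=e^{3S^i/2}H(\theta)$. ∎

Let $2\le j\le n$ and $K=S^{j-1}$. A *peak* at $x$ is a cheap function $u$ with $0\le u\le1$ and $\log(1/u)=o(K)$ at $x$. Finite products of peaks are peaks. Let $\mathcal N_j(x)$ be the closed set of points at which every peak at $x$ is at least $e^{-K}$.

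**Lemma 7** *If $y\in\mathcal N_j(x)$, then $O_i(y)=O_i(x)$ for $i=j-2$ and $i=j$. Also, $x\sim_{j-1}y$ with witness $O_{j-2}(x)$.*

*Proof.* Suppose some $f$ belongs to just one of $O_i(x),O_i(y)$. Then one of $e^{-CS^i}f$, $e^{CS^i}/f$, or (when $i=0$) $f-\lim_xf$ tends to zero at $x$ and has modulus at least $e^{S^{j-2}}$ at $y$. Calling it $W$, the peak $(1+W^2)^{-S}$ excludes $y$. This proves the first claim, and the second when $j=2$.

For $j\ge3$, put $O=O_{j-2}(x)$. The preimage of $\mathbb K_O$ is a $(j-2)$-frame. If its orderings are not related by $\sim_{j-3}$, take $W,Q$ from Lemma 6 and set

$$u=\left(\frac{Q^2}{1+Q^2+Q^2W^2}\right)^S.$$

Clearing the fixed denominators of the $h_\alpha$ shows that $u$ is cheap. It is at least $3^{-S}$ at $x$ and at most $e^{-2K}$ at $y$, a contradiction. ∎

For $h\in\mathbb K^*$, put $\sigma_h=\sigma\operatorname{sign}h$. Call $\sigma_h$ *$j$-stable* at $x$ if $\sigma_h(x^\chi)=\sigma_h(x)$ for all twists of $O_j(x)$. This condition weakens as $j$ grows.

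**Lemma 8** *Let $2\le j\le n$, and let $\sigma_h$ be $j$-stable throughout a closed set $Y\subset\Omega$. Then some cheap function $g$ with $|g|=O(1)$ satisfies $\sigma_hg\ge e^{-O(S^{j-1})}$ on $Y$.*

*Proof.* We use induction on $j$. Fix $x\in Y$ and put $O=O_{j-2}(x)$. There is no obstruction of level $1$, so $\chi\mapsto\sigma(x)\sigma(x^\chi)$ is a homomorphism on the twists of $O$. It depends only on the values $\chi(f_i)$. Hence it equals $\chi(h')$ for a product $h'$ of some of the $f_i$.

There is no obstruction of level $j-1$, so Lemma 7 shows that $\sigma_{h'}$ is $(j-2)$-stable throughout $\mathcal N_j(x)$. We obtain a bounded cheap $g'$ with $\sigma_{h'}g'\ge e^{-O(K)}$ on that set. For $j>2$, this is the lemma for $j-1$. For $j=2$, all orderings in the set are twists of $x$, and we take $g'=\pm1$.

Both $\sigma_h$ and $\sigma_{h'}$ are $j$-stable at $x$, so every twist of $O_j(x)$ equals $1$ on $hh'$. Thus $hh'$ is a unit $f$ of $O_j(x)$, times a square, times some factors $p_i$ and $1-p_i$. By Lemma 7 and compactness, $|\log|f||\le CS^j$ on $\mathcal N_j(x)$. The bounded cheap function $g_x=g'\,\Sigma_{CS,K}(f)$ therefore satisfies

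$$\sigma_hg_x\ge e^{-C_xK}\tag{9}$$

on $\mathcal N_j(x)$.

The subset of $\Omega$ where (9) fails is compact and misses $\mathcal N_j(x)$. So some finite product $u_x$ of peaks is less than $e^{-K}$ there. Finitely many of the sets $\{u_x\ge e^{-K/2}\}$ cover $Y$. Summing over these, put $g=\sum u_x^\kappa g_x$.

At each point of $Y$, one term of $\sigma_hg$ is at least $e^{-\kappa K/2-C_xK}$. Every negative term has size $O(e^{-\kappa K})$. A large fixed $\kappa$ finishes the proof. ∎

Apply Lemma 8 with $j=n$, $h=1$ and $Y=\{|f_*|\ge e^{-\ell}\}$. Stability holds because each $f_i$ is a unit of $O_n(x)$ there. The resulting inequality holds for all large $S$ and all $p$ with $|f_*|\ge e^{-\ell}$ outside one fixed hypersurface. Otherwise its failures would belong to an ultrafilter in $Y$. The numerator of $g$, multiplied by $e^{O(\ell)}$, proves Proposition 4. ∎

## C Appendix: The Lower Bound

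Fields are now finitely generated over $\mathbb R$. A *generating list* $\psi$ is a finite list of nonzero generators. For a marked field, it includes the nonzero elements among $p_i$ and $1-p_i$. A *point* is an $\mathbb R$-algebra homomorphism $\mathbb R[\psi]\to\mathbb R$.

The *patch* $Z(x,D)$ consists of the points at which every $\psi_i$ has its sign in $x$ and satisfies $|\log|\psi_i||\le D$. It is nonempty for large $D$, by the Artin–Lang theorem [4]. An element has *type* $(L,J)$ if it is written as a polynomial of degree $O(L)$ in $p$, degree $O(J)$ in $\psi$, and norm $e^{O(L)}$.

The next two lemmas follow the two steps in the definition of $\sim_{j+2}$: passing to a residue field, and then to an algebraically closed subfield of it.

**Lemma 9** *Let $O\subset k$ be convex for $x$ and $y$, and fix $\psi$ and $j\ge1$. There is a marked subfield $k_0$ of the residue field, a field $\hat k=k_0(u_1,\dots,u_c)$ with generating list $(\psi_0,u,1/u)$, and orderings $\hat x,\hat y$ extending $\bar x,\bar y$ on $k_0$, with the following properties.*

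*Consider points $(v,u)$ with $|\log|\psi_0(v)||=O(S^{j-1})$ and $-3S^j\le\log|u_i|\le O(S^{j-1})$. For large $S$, a map $\pi$ sends those with the signs of $\hat x$ into $Z(x,CS^j)$, and likewise for $y$. If $g$ has type $(L,L/S^j)$ and $L\ge S^j$, then $|g\circ\pi-\hat g|\le1$ at all these points, for some $\hat g$ of the same type on $\hat k$.*

*Proof.* By resolution of singularities [11], there is a smooth algebra $\mathcal R=\mathbb R[\xi]\subset O$, containing $p$ and with fraction field $k$, with two properties. The center of $O$ is the ideal $(t_1,\dots,t_c)$, where the $t_i$ are part of a system of étale coordinates. Each $\psi_i$ is a unit of $\mathcal R$ times a Laurent monomial in $t$.

Let $k_0$ be the fraction field of $\mathcal R/(t)$. Include in $\psi_0$ the nonzero residues of $\xi$ and the residues of those units. In $\hat x,\hat y$, give $u_i$ the sign that $t_i$ has in $x,y$.

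The commuting derivations $\partial/\partial t_i$ preserve $\mathcal R$. Suppose $g$ has degree at most $L$ in $p$ and at most $J$ in $\xi$. Differentiating $|a|$ times does not increase the first degree, and raises the second by $O(|a|)$. The norm of $\partial^ag/a!$ exceeds that of $g$ by a factor of at most

$$(C(L+J+|a|))^{|a|}/a!\le e^{O(L+J+|a|)}.$$

Put $t=e^{-S^j}u$. The series $\sum_a(\partial^ag/a!)(v)\,t^a$ then converge and define a real point $\pi(v,u)$ of $\mathcal R$. Each chosen unit has relative change $o(1)$ from $v$ to $\pi(v,u)$. This gives the required signs and sizes.

A function of type $(L,L/S^j)$ in $\psi$ is one of the same type in $\xi$, divided by a monomial in $t$ of degree $O(L/S^j)$. Term $a$ of its series is at most $e^{O(L)-S^j|a|/2}$. Truncate at $|a|=O(L/S^j)$. ∎

**Lemma 10** *Let $k'$ be algebraically closed in $k$, and fix $\psi$ and orderings $x,y$ of $k$. For any sufficiently inclusive generating list $\psi'$ of $k'$, there are matrices $M_J$, $J\ge1$, with the following properties. Each has $e^{O(J)}$ entries, which are polynomials in $\psi'$ of degree $O(J)$ and norm $e^{O(J)}$.*

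*Above each $z\in Z(x|_{k'},D)$, $D\ge1$, there is a nonempty set $\Phi_z\subset Z(x,CD)$ such that*

$$\log\sup_{\Phi_z}|g|=\log\|M_J(z)g\|+O(JD)\tag{10}$$

*for every real polynomial $g$ of degree at most $J$ in $\psi$, identified with its coefficient vector. The same matrices work for $y$.*

This is a version, uniform in parameters, of Sadullaev's inequality [16]. The proof uses chains of discs, as in [10, 15].

*Proof.* If $k=k'$, use evaluation. Otherwise write $k=k'(\zeta)[\theta]$, with $\zeta$ a transcendence basis. Choose $\theta$ so that its minimal polynomial $F$ is monic in $k'[\zeta][T]$, of degree $r$. Since $k'$ is algebraically closed in $k$, the polynomial $F$ is absolutely irreducible.

Choose a nonconstant $b\in k'[\zeta]$, divisible by the discriminant of $F$, that clears the denominators of all $\psi_i^{\pm1}$. Reduction modulo $F$ gives

$$b^Jg=\sum_{i<r}P_i(\zeta)\theta^i,\qquad \deg P_i=O(J).$$

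Let $M_Jg$ list the coefficients of the $P_i$. Include in $\psi'$ all nonzero coefficients of the fixed polynomials used in this proof.

The equation $F=0$, together with $b\ne0$ and the sign conditions of $x$, has a solution in the real closure of $(k',x)$. By quantifier elimination and semialgebraic choice, after enlarging $\psi'$, it has a solution depending continuously on $z$ throughout the patches. By the Łojasiewicz inequality [4], $\zeta$ and $1/b$ have size $e^{O(D)}$ at this solution. The same branch satisfies these conditions on a real cube of side $e^{-O(D)}$ around it. Let $\Phi_z$ be this piece of the branch. The upper bound in (10) is immediate.

For the lower bound, restrict to a line $\zeta=a+sa'$. By the Bertini–Noether theorem [9], there is a nonzero $H\in k'[a,a']$ whose nonvanishing ensures that the specialized curve $F(a+sa',T)=0$ is irreducible over $\mathbb C$. Multiply $H$ by $b(a)$, and by the leading coefficient and discriminant of the squarefree part of $b(a+sa')$.

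By the Remez inequality, we can choose $a$ in the middle half of the cube, and $a'$ in the unit cube, with

$$|H|\ge e^{-O(D)},\qquad \max_i|P_i(a)|\ge e^{-O(JD)}\|M_J(z)g\|.$$

The distinct zeros of $b(a+sa')$, together with $s=0$, are then $e^{-O(D)}$ apart and have size $e^{O(D)}$. Their number is bounded.

From a disc of radius $e^{CD}$, remove discs of radius $e^{-CD}$ around the zeros. The curve is connected above the remaining region. Each dyadic range of distance to the zeros is covered by boundedly many discs of proportional radius. So each sheet over $s=0$ is reached from a disc on our real segment by a chain of $O(D)$ discs. Each disc lies in the double of its predecessor, and its quadruple avoids the zeros.

On the curve, $b^Jg$ is constant or takes each value $O(J)$ times. A holomorphic function with this property on $|s|<4$ has maximum on $|s|\le2$ at most $e^{O(J)}$ times its maximum on $|s|\le1$ [15]. By the two-constants theorem, the latter disc may be replaced by $[-1,1]$.

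Following the chains bounds $b^Jg$ on all sheets over $a$ by $e^{O(JD)}\sup_{\Phi_z}|g|$. Lagrange interpolation then bounds each $P_i(a)$, which proves (10). ∎

We also use Newman's inequality [14]. If $F$ is a nonzero Laurent polynomial with $J$ nonzero roots, then

$$\int_0^\infty\left|\log\left|\frac{F(r)}{F(-r)}\right|\right|\frac{dr}r\le\frac{\pi^2J}2.\tag{11}$$

**Lemma 11** *Let $k'$ be the algebraic closure in $k$ of the subfield generated by $\mathbb R$ and $p$, and let $L\ge S^{j+2}$. Suppose either that*

*(i) $x\sim_jy$ on $k$ and $J=L/S^j$, or that*

*(ii) $x\sim_jy$ on $k'$ and $J=L/S^{j+2}$.*

*For each generating list there is a constant $C$ such that, for all $g_0,g_1$ of type $(L,J)$, the ratio $\rho=(1+g_1^2)/(1+g_0^2)$ satisfies*

$$\inf_{Z(x,CS^j)}\rho\ \le\ e^{O(L/S^2)}\sup_{Z(y,CS^j)}\rho.$$

*Proof.* Case (i) with $j=0$ is immediate.

For (i) with $j=1$, apply Lemma 9 to a witness, and fix a point $v$ with the signs of $\bar x=\bar y$. Set $u_i=\pm r$ if $u_i$ has different signs in $\hat x,\hat y$, and $u_i=\pm r^2$ otherwise. Choose the signs so that $r>0$ gives those of $\hat x$ and $r<0$ gives those of $\hat y$. Each $1+\hat g_i^2$ becomes a Laurent polynomial with $O(L/S)$ roots. Apply (11) on $e^{-S}\le r\le1$.

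Next, (i) for $j$ implies (ii) for $j$. Apply Lemma 10, treating polynomials in $p$ as coefficients. The sums of squares $g_i'=\|M_{O(J)}g_i\|^2$ have type $(L,J)$ on $k'$. By (10) with $D=O(S^j)$, their ratio $\rho'$ satisfies

$$\tfrac12\log\rho'(z)=\log\frac{\sup_{\Phi_z}(1+g_1^2)}{\sup_{\Phi_z}(1+g_0^2)}+O(L/S^2).$$

The quotient lies between the infimum and supremum of $\rho$ on $\Phi_z$. Now apply (i) on $k'$.

Finally, (ii) for $j$ implies (i) for $j+2$. Apply Lemma 9 to a witness $O$. The subfield $\hat k'$ lies in $k_O$, so (ii) applies to $\hat g_0,\hat g_1$. Replacing $g_i\circ\pi$ by $\hat g_i$ changes $\rho$ by a bounded factor. ∎

**Proof of Proposition 5.** Multiply $G$ by $2e^\ell$. For (a), apply Lemma 9 to the obstruction, with $j=n$ and with the $f_i$ in the generating list. Since $G\in\mathcal R$, the expansion $\hat G$ has no negative powers of $u$.

Replace $u_i$ by $\eta u_i$ whenever $\chi(t_i)=-1$. Then $\hat G$ becomes a polynomial $F(\eta)$ of degree at most $J\asymp L/\ell$. Let $e^{-\ell}\le|\eta|\le1$. Starting from the signs of $\hat x$, positive $\eta$ gives a point of $I$ with the signs of $x$, and negative $\eta$ gives one with the signs of $x^\chi$. The same holds for $y$. At all these points $|f_*|\ge e^{-C\ell}$, so $\sigma F\ge e^\ell$.

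By (5), we may suppose that $F(\eta)F(-\eta)$ is negative for $\hat x$ and positive for $\hat y$. Write $F=F_0+F_1$ as the sum of its even and odd parts. Then $|F_1|>|F_0|$ for $\hat x$, and the reverse holds for $\hat y$. The larger part has modulus at least $e^\ell$. Put

$$g_i=\prod_{s=1}^\ell F_i(e^{-s}),\qquad i=0,1.$$

We may assume $J\le c\ell$ for a small constant $c$, since otherwise $L\ge c'\ell^2$.

At any one point, write $F=\sum_ac_a\eta^a$. The function $s\mapsto\max_a(\log|c_a|-as)$ has at most $J$ breakpoints. At least half of the integers $1,\dots,\ell$ lie at distance at least $\ell/(8J)$ from all of them. For each such $s$, one term of $F(e^{-s})$ exceeds the sum of the moduli of the others by a factor $e^{c\ell/J}$. This term must belong to the larger part. Multiplying over $s$ gives

$$\log\rho\ge c\ell^2/J\ \text{ for }\hat x,\qquad \log\rho\le-c\ell^2/J\ \text{ for }\hat y.\tag{12}$$

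If $n\ge2$, the $g_i$ have type $(L\ell,L)$. Lemma 11(ii), with $j=n-2$, gives $\ell^2/J=O(L\ell/S^2)$. Hence $L\ge c\ell S$.

If $n=1$, restrict to the curve in $r$ used in Lemma 11, with $e^{-\ell}\le|r|\le1$. The $g_i$ have degree $O(J\ell)$ in $r$. Now (11) and (12) give $\ell^3/J=O(J\ell)$. Hence $L\ge c\ell^2$.

For (b), take an irreducible factor with both an odd and an even zero. Let $O$ be its valuation ring, and let $\chi$ be the parity of the order of vanishing. Both zeros are nonsingular real points of the factor, so the signs there are realized by orderings of the residue field [4]. Their lifts satisfy (5). The argument above, with $j=1$, gives (12) on patches with a fixed bound on $|\log|\psi_i||$.

The expansion in Lemma 9 does not increase the degree in $p$, so the $g_i$ have total degree $O(\ell(D+J))$. Apply Lemma 10 with $k'=\mathbb R$. The suprema of $1+g_i^2$ on the two resulting sets agree within a factor $e^{O(\ell(D+J))}$. Thus $\ell^2/J=O(\ell(D+J))$, which is (b). ∎
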